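# Deciding the coarsest opacity-preserving abstraction in modular systems with general joint secrets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one component in a system of interacting nondeterministic finite-state automata can be replaced by another without affecting opacity, whatever the rest of the system is. The two components may have different local events, and they may share unobservable events with the rest of the system. The joint secret is general: each combination of the component's secrecy status and a state of the rest of the system may be declared secret, non-secret, or neither. For every fixed $K$, including the current-state and infinite-step cases, we characterize the coarsest preorder and equivalence that preserve $K$-step opacity in this sense. We prove that both are decidable and 2EXPSPACE-complete, and that a smallest abstraction of a component can be computed. If only disjunctive or only conjunctive joint secrets are allowed, the coarsest relations are decidable when all shared events are observable, but undecidable with one shared unobservable event. The coarsest relations that preserve $K$-step opacity for all finite $K$ at once are undecidable even when all shared events are observable.

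## 1 Introduction

The parts of a large system produce logs, messages and other visible signs of activity. An outside observer, called the *intruder*, can combine these signs and learn something that no single part discloses. *Opacity* is the requirement that an intruder who knows the system model can never be sure of a given secret.

Opacity entered the study of discrete event systems through Petri nets [1]. Its main state-based forms for automata include *current-state* opacity [2], *$K$-step* opacity [3], and *infinite-step* opacity [4]. Transformations among the various notions are given in [5, 6]. For modular systems, verifying current-state opacity is PSPACE-complete if all shared events are observable, and EXPSPACE-complete in general [7].

The compositional approach addresses this cost by simplifying components before they are synchronized. Opacity-preserving simulations and bisimulations are studied in [8]. Mohajerani and Lafortune [9] abstract each component by *opaque observation equivalence* and transform opacity verification to nonblocking verification. They assume that shared events are observable, and they consider two joint secrets, the disjunction and the conjunction of the local secrets. Their abstraction is applied to edit functions in [10], and incremental abstraction with shared unobservable events is developed in [11]. These works give sufficient conditions for an abstraction to be correct. In compositional nonblocking verification [12], the exact condition is also known. It is *conflict equivalence* [13], which is decidable [14] and closely related to fair testing [15]. To our knowledge, no corresponding result has been available for opacity.

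The closest ideas come from the refinement of secure systems. Alur, Černý and Zdancewic [16] define a secrecy-preserving refinement and give a simulation-based proof technique for it. Morgan [17] and Baumann et al. [18] require that refinement does not reduce the observer's ignorance, and the inclusion of knowledge sets used below comes from this line of work. Such relations need not survive composition [19]. A compositional closure has been determined for sequential probabilistic programs [20]. For automata there is a further obstacle. Two components may emit different local events at unrelated rates, so comparing what they disclose is a problem about rational relations. Taken in isolation, this problem is undecidable (Proposition 3).

This paper determines the counterpart of conflict equivalence for opacity. We fix $K\in\mathbb N\cup\{\infty\}$ and allow shared unobservable events. We also allow general joint secrets, which may leave some states neither secret nor non-secret. Under these conventions we prove the following.

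1. The quantification over all surrounding systems can be replaced by an inclusion of knowledge sets, provided that one freely occurring observable event, called a *tick*, is added (Theorem 1).
2. The ticks can be used to synchronize the observations of the two components. This makes the coarsest preorder and equivalence decidable (Theorem 2), and a smallest abstraction computable (Corollary 2).
3. Both decision problems are 2EXPSPACE-complete, already with one shared unobservable event (Theorem 3).

We also show that the conventions matter. If only one of the two joint secrets of [9] is allowed, the coarsest relations are decidable in the model of [9], but undecidable with one shared unobservable event (Proposition 4 and Theorem 4). If all finite values of $K$ must be preserved at once, they are undecidable even in the model of [9] (Theorem 5).

Section 2 recalls automata and opacity, and Section 3 states the abstraction problem. Section 4 gives the characterization, and Section 5 gives the decision procedure and its complexity. Section 6 treats restricted joint secrets and unbounded $K$. Section 7 concludes.

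## 2 Modeling framework

### 2.1 Automata and their composition

Each event is either observable or unobservable, and the projection $P$ erases the unobservable events from a string. A further unobservable symbol $\tau$ belongs to no alphabet.

An *automaton* is a tuple $G=\langle\Sigma,Q,\to,Q^\circ\rangle$ with a finite alphabet $\Sigma$, a finite state set $Q$, transitions ${\to}\subseteq Q\times(\Sigma\cup\{\tau\})\times Q$, and initial states $Q^\circ$. For $s\in\Sigma^*$, we write $x\overset{s}{\Rightarrow}y$ if some path from $x$ to $y$ has label $s$ after $\tau$ is removed. We omit $y$ when it is irrelevant, and write $G\overset{s}{\Rightarrow}y$ if the path starts in $Q^\circ$. In that case $G$ *generates* $s$.

The *synchronous composition* $G_1\parallel G_2$ has states $Q_1\times Q_2$ and initial states $Q_1^\circ\times Q_2^\circ$. An event in both alphabets is executed jointly, whether or not it is observable. Every other transition, including a $\tau$-transition, is executed by one automaton alone.

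We use standard facts about nondeterministic automata with accepting states. Intersection, concatenation, and images and inverse images under maps that rename or erase letters have polynomial cost. Complementation has exponential cost. Language inclusion is decidable in polynomial space.

### 2.2 Notions of opacity

For strings $\alpha,\beta$ of observable events, the *delayed estimate* of $G$ is
$$X_G(\alpha,\beta)=\{x\mid G\overset{s}{\Rightarrow}x\overset{t}{\Rightarrow}\ \text{ for some } s,t \text{ with } P(s)=\alpha,\ P(t)=\beta\}.$$

**Definition 1** ([6, Definition 1]). Let $G$ have disjoint sets of *secret* and *non-secret* states, and let $K\in\mathbb N\cup\{\infty\}$. A *violation* is a pair $(\alpha,\beta)$ with $|\beta|\le K$ such that $X_G(\alpha,\beta)$ contains a secret state and no non-secret state. The automaton is *$K$-step opaque* if it has no violation.

The cases $K=0$ and $K=\infty$ are current-state and infinite-step opacity. States that are neither secret nor non-secret are called *neutral*. Except in Section 6.2, $K$ is fixed and "opaque" means $K$-step opaque.

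## 3 Compositional opacity abstraction

This section defines the best abstraction that can be made without inspecting the rest of the system. An *interface* is a finite set of events $\Gamma$, with observable part $\Gamma_o$ and unobservable part $\Gamma_u$.

**Definition 2.** A *component* over $\Gamma$ is an automaton $G$ with alphabet $\Gamma\cup\Lambda_G$, together with a *flag* $f\colon Q\to\{0,1\}$ whose value is $1$ at its secret states. The set $\Lambda_G$ is disjoint from $\Gamma$ and consists of observable *local events*.

A *context* over $\Gamma$ is an automaton $T$ with alphabet $\Gamma\cup\Lambda_T$, together with disjoint sets $S,N\subseteq\{0,1\}\times Q_T$. Its local events $\Lambda_T$ are observable and are not used by the components under consideration. A state $(x,y)$ of $G\parallel T$ is secret if $(f(x),y)\in S$, and non-secret if $(f(x),y)\in N$.

Unobservable local events are represented by $\tau$. A context is *two-valued* if $S\cup N=\{0,1\}\times Q_T$. A two-valued context is a *$\lor$-context* if $N=\{0\}\times Y$, where $Y$ is the set of non-secret states of $T$. It is a *$\land$-context* if $S=\{1\}\times Y$, where $Y$ is the set of secret states of $T$. These are the compositions $\parallel_\lor$ and $\parallel_\land$ of [9]. A *plain* context has $S=\{1\}\times Q_T$ and $N=\{0\}\times Q_T$, and is of both kinds.

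**Definition 3.** For components $G,H$ over $\Gamma$, the *opacity preorder* $G\preceq_K H$ holds if, for every context $T$,
$$H\parallel T\text{ is opaque}\quad\Longrightarrow\quad G\parallel T\text{ is opaque}.$$
We write $G\simeq_K H$ if $G\preceq_K H$ and $H\preceq_K G$.

Any relation that preserves opacity in all contexts is contained in $\preceq_K$. The next proposition shows that abstraction and composition may be alternated.

**Proposition 1.** Let $G\preceq_K H$. Let $C$ be a further component, where no local event of $G$, $H$ or $C$ is shared in $G\parallel C$ or $H\parallel C$. Give both compositions the flag $\varphi(f,f_C)$, for a Boolean function $\varphi$. Keep the same subset of interface events in both, making the others local if they are observable and $\tau$ otherwise. Then $G\parallel C\preceq_K H\parallel C$.

*Proof.* Let $T$ be a context for the compositions. In $C\parallel T$, replace the unobservable events outside $\Gamma$ by $\tau$, and add self-loops for the events of $\Gamma$ missing from its alphabet. Classify $(b,(z,y))$ as $T$ classifies $(\varphi(b,f_C(z)),y)$. This gives a context $T'$ over $\Gamma$. The systems $(G\parallel C)\parallel T$ and $G\parallel T'$ have the same estimates and the same secret and non-secret states. The same holds for $H$. ∎

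Neutral states can be avoided in Definition 3 if the abstraction must also preserve where the secret is revealed. For a two-valued context, call $(b,y)$ *exposed* in $G\parallel T$ if the estimate of some violation contains a state $(x,y)$ with $f(x)=b$.

**Proposition 2.** $G\preceq_K H$ if and only if, for every two-valued context $T$, every pair exposed in $G\parallel T$ is exposed in $H\parallel T$.

*Proof.* A context with sets $S,N$ yields a violation exactly when some pair of $S$ is exposed for the two-valued context with the same $N$. This gives sufficiency. Taking singletons for $S$ gives necessity. ∎

## 4 Characterization of the opacity preorder

This section removes the quantification over contexts. Section 4.1 describes what an observation tells the intruder about the interface, and Section 4.2 shows that this information determines the preorder.

### 4.1 Knowledge sets

Let $M$ be a finite set of observable events, called *markers*, that the components do not use. They stand for the local events of a context. Two *probe letters* $\mathbf 0,\mathbf 1$ record the flag of the component at the instant being estimated, much like the auxiliary event in the transformations of [6]. A string is *probed* if it contains exactly one probe letter.

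Extend $P$ by $P(\mathbf 0)=P(\mathbf 1)=\bullet$. An *observation* is a string $\gamma=\alpha\bullet\beta$, where $\alpha,\beta$ consist of observable events. We identify it with the pair $(\alpha,\beta)$. Its *delay* is $|\beta|$, and it is *admissible* if $|\beta|\le K$.

**Definition 4.** A *trace* of $G$ is a probed string $s_1bs_2$, with $s_1,s_2\in(\Gamma\cup\Lambda_G\cup M)^*$, such that
$$G\overset{t_1}{\Rightarrow}x\overset{t_2}{\Rightarrow}\quad\text{for some }x\text{ with }f(x)=b,$$
where $t_i$ is $s_i$ without its markers. Let $\pi$ erase the local events of the components and keep all other letters. The *knowledge set* of an observation $\gamma$ is
$$W_G(\gamma)=B_G(\gamma)\,\Gamma_u^*,\qquad\text{where } B_G(\gamma)=\{\pi(s)\mid s\text{ is a trace of }G,\ P(s)=\gamma\}.$$

Knowledge sets are regular, and every $w\in W_G(\gamma)$ satisfies $P(w)=\pi(\gamma)$. Inserting, deleting or renaming markers in a trace gives another trace.

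For a context $T$, take $M=\Lambda_T$ and define
$$S_T=\{w_1bw_2\mid T\overset{w_1}{\Rightarrow}y\overset{w_2}{\Rightarrow}\text{ for some }y\text{ with }(b,y)\in S\}.$$
Define $N_T$ in the same way from $N$. Both languages are closed under taking probed prefixes.

**Lemma 1.** An admissible observation $\gamma$ is a violation of $G\parallel T$ if and only if
$$W_G(\gamma)\cap S_T\ne\emptyset\quad\text{and}\quad W_G(\gamma)\cap N_T=\emptyset.$$

*Proof.* By the definition of composition, the estimate at $\gamma$ contains a secret state exactly when $G$ has a trace $s$ with $P(s)=\gamma$ and $\pi(s)\in S_T$. This says that $B_G(\gamma)$ meets $S_T$. By closure under probed prefixes, it is equivalent to say that $W_G(\gamma)$ meets $S_T$. The same argument applies to non-secret states and $N_T$. ∎

### 4.2 Contexts to knowledge-set inclusion

From now on, unless a context is specified, the only marker is the tick $\#$.

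**Theorem 1.** Let $K\in\mathbb N\cup\{\infty\}$, and let $G,H$ be components over $\Gamma$. Then $G\preceq_K H$ if and only if, for every admissible $\gamma$ and every $w\in W_G(\gamma)$, there is an admissible $\gamma'$ such that
$$w\in W_H(\gamma')\subseteq W_G(\gamma).\tag{1}$$

*Proof.* First assume the condition. Let $\gamma$ be a violation of $G\parallel T$, and choose $w\in W_G(\gamma)\cap S_T$. Let $m_1,\dots,m_r$ be the successive events of $\Lambda_T$ in $\gamma$. For strings with exactly $r$ ticks, let $\lambda$ replace the $i$-th tick by $m_i$. Since traces do not constrain markers,
$$W_F(\lambda(\delta))=\lambda(W_F(\delta))$$
for $F\in\{G,H\}$ and every observation $\delta$ with $r$ ticks.

Write $\gamma=\lambda(\delta)$ and $w=\lambda(v)$ with $v\in W_G(\delta)$. The condition gives an admissible $\delta'$ with $v\in W_H(\delta')\subseteq W_G(\delta)$. It has $r$ ticks because $v$ does. Thus
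$$w\in W_H(\lambda(\delta'))\subseteq W_G(\gamma).$$
By Lemma 1, $\lambda(\delta')$ is a violation of $H\parallel T$. Hence $G\preceq_K H$.

Next assume $G\preceq_K H$. Let $\gamma$ be admissible, and let $w\in W=W_G(\gamma)$. We construct a context $T$ with $\Lambda_T=\{\#\}$ and
$$S_T=\{\text{probed prefixes of }w\},\qquad N_T=\{\text{probed strings with no prefix in }W\}.\tag{2}$$
Let $D_S$ be a path generating the prefixes of $w$. Let $D_N$ be a complete deterministic automaton for $W$ with its accepting states deleted. It generates exactly the strings with no prefix in $W$.

For each of these two automata, take two copies without the probe transitions, and keep the initial state only in the first copy. For each probe transition $p\xrightarrow{b}q$, add a new state $y$, a $\tau$-transition from the first copy of $p$ to $y$, and a $\tau$-transition from $y$ to the second copy of $q$. Put $(b,y)$ in $S$ in the case of $D_S$, and in $N$ in the case of $D_N$. The disjoint union of the two results satisfies (2).

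By Lemma 1, $\gamma$ is a violation of $G\parallel T$. So $H\parallel T$ has a violation $\gamma'$. By Lemma 1 and (2), $W_H(\gamma')$ contains a prefix $v$ of $w$, and every string in $W_H(\gamma')$ has a prefix in $W$.

In particular, $v$ lies between two strings of $W$ in the prefix order. All strings in $W$ have the same image under $P$, so $w\in v\Gamma_u^*\subseteq W_H(\gamma')$. Now let $w'\in W_H(\gamma')$, and let $v'\in W$ be a prefix of it. Then $P(w')=P(w)=P(v')$, so $w'\in v'\Gamma_u^*\subseteq W$. This proves (1). ∎

Theorem 1 says that every knowledge set of $G$ must be a union of knowledge sets of $H$, with all observations admissible. Since knowledge sets are closed under appending unobservable events, it suffices to consider $w\in B_G(\gamma)$ and to check $B_H(\gamma')\subseteq W_G(\gamma)$.

An *opaque observation equivalence* [9] is a weak bisimulation equivalence that relates only states with equal flags. Here all events other than $\tau$ must be matched.

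**Corollary 1.** If $\tilde G$ is the quotient of $G$ by an opaque observation equivalence, then $G\simeq_K\tilde G$ for every $K$.

*Proof.* Every path of $G$ maps to a path of $\tilde G$. Conversely, a path of $\tilde G$ can be followed in $G$, up to $\tau$-transitions, through representatives of the same classes. So the two components have the same traces. ∎

The equivalence $\simeq_K$ can reduce a component much further.

**Example 1.** Suppose $n$ players enter and leave a room together, by shared unobservable events $\mathit{in}$ and $\mathit{out}$. Inside, player $i$ performs an observable local event $\ell_i$. Thus $A_i$ is the cycle $\mathit{in}\ \ell_i\ \mathit{out}$, with flag $0$ everywhere. The composition $A^n=A_1\parallel\dots\parallel A_n$ has $2^n+1$ reachable states. They enable different sets of events, so opaque observation equivalence merges none of them.

Let $C$ be the four-state cycle $\mathit{in}\ \ell\ \ell'\ \mathit{out}$, also with flag $0$. Then $A^n\simeq_K C$ for all $n\ge2$ and $K\in\{0,\infty\}$. To see this, divide the local events of a feasible observation of $A^n$ into rounds of $n$, the last of which may be incomplete. In each round, rename the first event to $\ell$ and the $n$-th to $\ell'$, and erase the others. The knowledge set is unchanged, because no unobservable event can occur after a round has begun and before it is complete. Every feasible admissible observation of $C$ arises in this way from an admissible one, so Theorem 1 applies in both directions.

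In contrast, $A^2\not\preceq_K A^1$. The set $W_{A^2}(\ell_1\#\ell_2\bullet)$ contains $w=\mathit{in}\,\#\,\mathit{out}\,\mathbf 0$, and all its strings begin with $\mathit{in}\,\#$. The only observations of $A^1$ whose knowledge sets contain $w$ are $\#\ell_1\bullet$ and $\ell_1\#\bullet$. The first allows the tick to precede $\mathit{in}$, and the second allows it to follow $\mathit{out}$. Two players can thus reveal that an event elsewhere occurred while the room was occupied, whereas one player cannot.

## 5 Verification of the opacity preorder

In condition (1), the observations $\gamma$ and $\gamma'$ may have unrelated lengths. Section 5.1 aligns them by means of ticks. Section 5.2 transforms the condition to an inclusion of regular languages, and Section 5.3 gives a matching lower bound.

### 5.1 Synchronization of observations

Let $k=K$ if $1\le K<\infty$, and let $k=1$ otherwise. An observation is *sparse* if it does not contain $k+1$ consecutive letters from $\Lambda_G$.

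**Lemma 2.** If the condition of Theorem 1 holds for all sparse admissible $\gamma$, then it holds for all admissible $\gamma$.

*Proof.* Let $\gamma$ be admissible and $w\in W_G(\gamma)$. Insert a tick between any two adjacent local events of $\gamma$. If $K$ is finite, do so only before $\bullet$. The result $\gamma^+$ is sparse and admissible.

Number the ticks of $\gamma^+$ from left to right. For any string with the same number of ticks, let $e$ delete the ticks bearing the numbers of the inserted ones. For $F\in\{G,H\}$ and every observation $\delta$ with that number of ticks,
$$e(W_F(\delta))=W_F(e(\delta)).\tag{3}$$
Indeed, $e$ maps a trace with observation $\delta$ to one with observation $e(\delta)$. Conversely, ticks can be inserted into any trace with observation $e(\delta)$ to give it observation $\delta$. Moreover, $e$ commutes with $\pi$ and with appending unobservable events.

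By (3), $w=e(w^+)$ for some $w^+\in W_G(\gamma^+)$. By assumption there is an admissible $\delta$ with $w^+\in W_H(\delta)\subseteq W_G(\gamma^+)$. It has as many ticks as $\gamma^+$. Applying $e$ gives (1) for $\gamma'=e(\delta)$, which is admissible. ∎

Thus $G$ may be assumed to emit a bounded number of local events between two letters common to $\gamma$ and $\gamma'$. No bound is imposed on $H$.

### 5.2 Opacity preorder to language inclusion

**Theorem 2.** For every fixed $K\in\mathbb N\cup\{\infty\}$, the relations $G\preceq_K H$ and $G\simeq_K H$ can be decided in doubly exponential space.

*Proof.* Call the letters of $\Gamma_o\cup\{\#,\mathbf 0,\mathbf 1,\bullet\}$ *delimiters*. A sparse observation of $G$ has a unique factorization
$$\gamma=\alpha_0d_1\alpha_1\cdots d_m\alpha_m,$$
where the $d_i$ are delimiters, $\alpha_i\in\Lambda_G^*$, and $|\alpha_i|\le k$. Introduce a letter $[\alpha]$ for every $\alpha\in\Lambda_G^*$ of length at most $k$. There are polynomially many such letters, and $P$ and $\pi$ leave them unchanged.

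Suppose the delimiters of a string $t$ are observed as $d_1\cdots d_m$. Let $\gamma\otimes t$ be obtained from $t$ by inserting $[\alpha_0]$ at the beginning and $[\alpha_i]$ directly after the $i$-th delimiter. This string determines both $\gamma$ and $t$. With $\gamma$ ranging over sparse admissible observations, define
$$\begin{aligned}
\mathcal W&=\{\gamma\otimes w\mid w\in W_G(\gamma)\},\\
\mathcal X&=\{\gamma\otimes s\mid s\text{ is a trace of }H,\ P(s)\text{ is admissible},\ \pi(P(s))=\pi(\gamma)\}.
\end{aligned}$$

Both languages have nondeterministic automata of polynomial size. The placement of the letters $[\alpha]$, the uniqueness of the probe and the delay bounds are checked by finite control. For $\mathcal X$, it remains to simulate $H$ and to compare its flag with the probe.

For $\mathcal W$, the automaton stores a state of $G$ and the unexecuted suffix of the most recent $\alpha$. It executes this suffix and $\tau$-transitions silently, and it follows $G$ when reading events of $\Gamma$. It reads a delimiter only when the suffix is empty. Ticks and probes leave the state of $G$ unchanged, and a probe must agree with its flag. After the probe, once the current $\alpha$ has been executed, the automaton may move to an accepting state with self-loops on $\Gamma_u$.

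Now use two complementations, as in submodule construction [21]:
$$\mathcal B=P\big(\mathcal X\setminus\pi^{-1}(\mathcal W)\big),\qquad
\mathcal C=\pi\big(\mathcal X\setminus P^{-1}(\mathcal B)\big)\,\Gamma_u^*.$$
We have $P(\gamma\otimes s)=\gamma\otimes P(s)$ and $\pi(\gamma\otimes s)=\gamma\otimes\pi(s)$. Consequently, a string $\gamma\otimes\gamma'$ of $P(\mathcal X)$ belongs to $\mathcal B$ exactly when $B_H(\gamma')\not\subseteq W_G(\gamma)$. It follows that $\gamma\otimes w\in\mathcal C$ exactly when some admissible $\gamma'$ satisfies (1). By Theorem 1 and Lemma 2,
$$G\preceq_K H\quad\Longleftrightarrow\quad\mathcal W\subseteq\mathcal C.$$

The language $\mathcal B$ has an automaton of exponential size, so $\mathcal C$ has one of doubly exponential size. The inclusion is decidable in space polynomial in that size. Equivalence requires two such tests. ∎

If the inclusion fails, a string $\gamma\otimes w\in\mathcal W\setminus\mathcal C$ yields, by (2), a context in which $H$ is opaque and $G$ is not.

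**Corollary 2.** For every $K$ and every component $G$, one can compute a component with the fewest states among those that are $\simeq_K$-equivalent to $G$.

*Proof.* Suppose two local events connect exactly the same pairs of states. Replacing one by the other in an observation does not change its knowledge set. By Theorem 1, one of them can be deleted. Thus a candidate with $n$ states needs at most $2^{n^2}$ local events, and there are finitely many such candidates up to renaming. Test them by Theorem 2, in order of increasing $n$. ∎

Decidability depends on the presence of ticks, that is, on contexts having observable events of their own.

**Proposition 3.** If Definition 3 is restricted to contexts with $\Lambda_T=\emptyset$, the preorder for $K=0$ is undecidable.

*Proof.* The proof of Theorem 1, with no markers, characterizes this preorder by condition (1) without ticks. It is undecidable whether a rational relation $R\subseteq A^*\times B^*$ equals $A^*\times B^*$ [22]. We may assume that its domain is $A^*$, since this can be checked first. Represent $R$ by a regular language $L$ of interleavings over the disjoint alphabets $A$ and $B$.

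Take $\Gamma_u=B$, $\Gamma_o=\{\mathit{end}\}$, $\Lambda_G=A$, $\Lambda_H=\emptyset$, and all flags $0$. Let $G$ generate $(A\cup B)^*\cup L\,\mathit{end}$, and let $H$ generate $B^*\cup B^*\mathit{end}$. For $\alpha\in A^*$ we have $W_G(\alpha\bullet)=W_H(\bullet)$. The remaining nonempty knowledge sets of delay $0$ are
$$W_G(\alpha\,\mathit{end}\,\bullet)=R(\alpha)\,\mathit{end}\,\mathbf 0B^*,\qquad W_H(\mathit{end}\,\bullet)=B^*\mathit{end}\,\mathbf 0B^*.$$
So the condition holds exactly when $R(\alpha)=B^*$ for all $\alpha$. ∎

### 5.3 Complexity of the opacity preorder

**Theorem 3.** For every fixed $K\in\mathbb N\cup\{\infty\}$, deciding $\preceq_K$ and deciding $\simeq_K$ are 2EXPSPACE-complete. Hardness holds with one unobservable interface event and no secret states in the components.

*Proof.* Membership is Theorem 2. By Lemma 3 in the Appendix, it is 2EXPSPACE-hard to decide whether a nondeterministic automaton $A$ over $\Sigma_1\times\Sigma_2\times\Sigma_3$ satisfies
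$$\forall x\in\Sigma_1^+\ \ \exists y\in\Sigma_2^{|x|}\ \ \forall z\in\Sigma_3^{|x|}:\quad A\text{ accepts }(x,y,z).\tag{4}$$

Let $\Gamma_u=\{u\}$ and $\Gamma_o=\Sigma_1\cup\{\mathit{pad},\mathit{end}\}$. Assign distinct strings $\langle c\rangle\in u^+$, of polynomial length, to the elements $c$ of $(\Sigma_2\times\Sigma_3)\cup\{\bot\}$. Put $\eta=\mathit{pad}^K\mathit{end}$ if $K$ is finite, and $\eta=\mathit{end}$ otherwise. The local events are $h_1,h_2,h_3,g$ and the elements of $\Sigma_2$ and of $\Sigma_2\times\Sigma_3$. All flags are $0$.

Below, $n\ge1$ and $x_i\in\Sigma_1$. The component $H$ generates the prefixes of the following strings:

- (a) $h_1v$, where $v\in(\Gamma\setminus\{\mathit{end}\})^*$;
- (b) $h_2\,c_1\langle c_1\rangle x_1\cdots c_n\langle c_n\rangle x_n\,\eta$, where $c_i\in\Sigma_2\times\Sigma_3$;
- (c) $h_3\,y_1\langle c_1\rangle x_1\cdots y_n\langle c_n\rangle x_n\,\eta$, where $y_i\in\Sigma_2$, and either all $c_i=\bot$ or all $c_i\in\{y_i\}\times\Sigma_3$.

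The component $G$ generates the same strings and, in addition, the prefixes of:

- (d) $gv$, where $v\in(\Gamma\setminus\{\mathit{end}\})^*$;
- (e) $g\,\langle c_1\rangle x_1\cdots\langle c_n\rangle x_n\,\eta$, where either all $c_i=\bot$, or $c_i=(y_i,z_i)$ for all $i$ and $A$ accepts $(x,y,z)$.

Both components can be built in polynomial time. An observation without $g$ has the same knowledge set in both. Hence $H\preceq_K G$, and it remains to show that $G\preceq_K H$ is equivalent to (4).

First assume (4). Let $s$ be a trace of $G$ that contains $g$ and has an admissible observation $\gamma$. Modify it to a trace $s'$ of $H$ as follows.

1. If $s$ does not contain $\mathit{end}$, replace $g$ by $h_1$.
2. If $s$ contains $\mathit{end}$ and the $c_i$ are pairs, replace $g$ by $h_2$ and insert $c_i$ directly before the $i$-th block of $u$'s.
3. If $s$ contains $\mathit{end}$ and all $c_i=\bot$, choose $y$ for $x$ by (4). Replace $g$ by $h_3$ and insert $y_i$ directly before the $i$-th block.

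Then $\pi(s')=\pi(s)$. The observation $\gamma'=P(s')$ is admissible: for finite $K$, the string $\eta$ has $K+1$ observable events, so in cases 2 and 3 all insertions precede the probe.

Take any trace of $H$ with observation $\gamma'$, and undo the replacement and the insertions. The result has observation $\gamma$ and the same image under $\pi$. It is a trace of $G$: in case 1 by (d), in case 2 because $\gamma'$ determines all $x_i$ and $c_i$, and in case 3 by the choice of $y$. Thus $B_H(\gamma')\subseteq B_G(\gamma)$, and Theorem 1 gives $G\preceq_K H$.

Next assume $G\preceq_K H$, and let $x\in\Sigma_1^n$ with $n\geq 1$. Put
$$w=\langle\bot\rangle x_1\cdots\langle\bot\rangle x_n\,\eta\,\mathbf 0,\qquad\gamma=P(gw).$$
Let $\gamma'$ satisfy (1). Since $w$ ends with the probe, $w=\pi(s')$ for a trace $s'$ of $H$ with observation $\gamma'$. This trace must have type (c), for some $y$. For any $z$, replacing its $i$-th block by $\langle(y_i,z_i)\rangle$ for all $i$ gives another trace of $H$ with observation $\gamma'$. Its image under $\pi$ lies in $W_G(\gamma)$, so by (e), $A$ accepts $(x,y,z)$. This proves (4). ∎

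## 6 Restricted joint secrets and unbounded delays

This section considers two variations of Definition 3. Section 6.1 restricts the joint secret, and Section 6.2 requires all finite values of $K$ to be preserved.

### 6.1 Disjunctive and conjunctive composition

Let $\preceq_K^\lor$ and $\preceq_K^\land$ be the preorders obtained by allowing only $\lor$-contexts and only $\land$-contexts, respectively. Both contain $\preceq_K$, so the decidable preorder is sound for both compositions.

**Proposition 4.** For every fixed $K$, the preorders $\preceq_K^\lor$ and $\preceq_K^\land$ are decidable in exponential space when $\Gamma_u=\emptyset$.

*Proof.* Let $L_G$ be the set of strings $\pi(\gamma)$ such that $\gamma$ is admissible and $W_G(\gamma)\neq\emptyset$. Define $R_G$ in the same way, requiring also that all probes in $W_G(\gamma)$ are $\mathbf 1$. Write $\bar v$ for $v$ without $\bullet$. Let $R_H^\uparrow$ consist of the observations $v$ such that $\bar v$ has a prefix $\bar r$ with $r\in R_H$. These languages have automata of at most exponential size. It suffices to show
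$$\begin{aligned}
G\preceq_K^\land H&\iff R_G\subseteq R_H,\\
G\preceq_K^\lor H&\iff R_G\subseteq R_H^\uparrow\ \text{ and }\ L_G\subseteq L_H\cup R_H^\uparrow.
\end{aligned}$$

Since $\Gamma_u=\emptyset$, the estimate of $G\parallel T$ at $\gamma$ is the product of an estimate of $G$ and the estimate of $T$ at $v=\pi(\gamma)$. Call a factor *revealing* if it is nonempty and all its states are secret. An admissible $\gamma$ is a violation for $\land$ exactly when both factors are revealing. It is a violation for $\lor$ exactly when both are nonempty and at least one is revealing.

For sufficiency, take a violation of $G\parallel T$, and identify the local events of $T$ with ticks as in Theorem 1. For $\land$, we have $v\in R_G\subseteq R_H$, which gives a violation of $H\parallel T$. For $\lor$, if $v\in R_H^\uparrow$, then $T$ can execute the corresponding prefix $\bar r$, which gives a violation. Otherwise $v\notin R_G$ and $v\in L_H$. Then the factor of $T$ is revealing, which again gives a violation.

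For necessity, let $v=v_1\bullet v_2$. Let $T_v$ be a path labeled $v_1v_2$ whose only secret state is the one reached by $v_1$. If $v_2\ne\varepsilon$, add a disjoint path without secret states, with its own initial state, labeled by $v_1v_2$ without its last letter. The only revealing estimate of $T_v$ is the one at $v$. Applying the preorder to $T_v$ gives the inclusion for $\land$ and the second inclusion for $\lor$. Applying it to $T_v$ with no state secret gives the first inclusion for $\lor$. ∎

With a shared unobservable event, a context can block the strings on which $H$ reveals its secret. Doing so may remove the non-secret explanations of other strings, which must then be blocked too. The next theorem uses this dependency.

**Theorem 4.** For every fixed $K\in\mathbb N\cup\{\infty\}$, the preorders $\preceq_K^\lor$ and $\preceq_K^\land$ and their equivalences are undecidable, already when $|\Gamma_u|=1$. The same holds when Definition 3 is restricted to all two-valued contexts.

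*Proof.* It is undecidable whether a finite set of Wang tiles can tile some torus [23]. A *row* is a nonempty sequence $r=\theta_1\cdots\theta_n$ of tiles that match horizontally, including $\theta_n$ with $\theta_1$. Let $\mathrm{top}(r)$ and $\mathrm{bot}(r)$ be its sequences of top and bottom colors. A torus can be tiled exactly when there is a nonempty set $O$ of rows with
$$\mathrm{top}(O)\subseteq\mathrm{bot}(O).\tag{5}$$
Indeed, the rows of a torus form a finite such set. Conversely, (5) allows rows of one length to be stacked indefinitely, and some row must repeat.

Let $\Gamma_u=\{u\}$ and $\Gamma_o=\{\mathit{sep},\mathit{end}\}$. Give the tiles distinct codes $\langle\theta\rangle\in u^+\mathit{sep}$. The local events of $H$ are $h$ and the colors. From its single initial state, $H$ executes $h$ and enters either a top branch or a bottom branch. The top branch generates the prefixes of
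$$a_1\langle\theta_1\rangle\cdots a_n\langle\theta_n\rangle\,\mathit{end},$$
where $r=\theta_1\cdots\theta_n$ is a row and $a_1\cdots a_n=\mathrm{top}(r)$. The bottom branch does the same with $\mathrm{bot}(r)$. The event $\mathit{end}$ leads to a state $x_{\rm top}$ or $x_{\rm bot}$, respectively, with no outgoing transitions. Only $x_{\rm top}$ has flag $1$.

Obtain $G$ from $H$ by renaming all local events to one new event $g$, and giving $x_{\rm bot}$ flag $1$ as well. We show that each of the three preorders fails for $G,H$ exactly when a torus can be tiled.

First assume that a finite nonempty $O$ satisfies (5). Let $T$ be a plain context without local events that generates the prefixes of $\langle\theta_1\rangle\cdots\langle\theta_n\rangle\,\mathit{end}$ for the rows in $O$. Then $G\parallel T$ has a violation of delay $0$ after $\mathit{end}$. In $H\parallel T$, a secret state occurs only after $\mathit{end}$, when no further event is possible. The observed colors are then $\mathrm{top}(r)$ for some $r\in O$. By (5), the bottom branch produces the same observation and ends in a non-secret state. So $H\parallel T$ is opaque.

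Next assume that $T$ is two-valued, $H\parallel T$ is opaque, and $(\alpha,\beta)$ is a violation of $G\parallel T$. The runs of the two systems correspond under the renaming. Consider the runs that contribute a state to $X_{G\parallel T}(\alpha,\beta)$. All these states are secret in $G\parallel T$.

Take one such run, and let $(\alpha',\beta')$ be its observation in $H\parallel T$. Then $|\beta'|=|\beta|$ and
$$\emptyset\ne X_{H\parallel T}(\alpha',\beta')\subseteq X_{G\parallel T}(\alpha,\beta).$$
Since $H\parallel T$ is opaque and has no neutral states, the smaller estimate contains a state that is non-secret in $H\parallel T$. Its first coordinate must be $x_{\rm bot}$, the only state whose flag differs in $G$ and $H$. Thus every contributing run has the same observation in $H\parallel T$ as a contributing run that passes through $x_{\rm bot}$ at the estimated instant.

In particular, $\alpha$ contains $\mathit{end}$, so every contributing run executes a complete row. Let $O$ be the nonempty set of these rows. For $r\in O$, we may choose a contributing run in the top branch, because the two branches of $G$ execute the same string for $r$. The corresponding run through $x_{\rm bot}$ executes a row $r'\in O$ with $\mathrm{bot}(r')=\mathrm{top}(r)$. This proves (5).

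For the equivalences, form $G^+$ from disjoint copies of $G$ and $H$ by merging their initial states. This state has no incoming transitions, and the first event, $g$ or $h$, identifies the copy entered. Hence $G^+\parallel T$ is opaque exactly when $G\parallel T$ and $H\parallel T$ both are. So $G^+$ is equivalent to $H$ exactly when $G$ is below $H$. ∎

### 6.2 Preservation of all delays

Opaque observation equivalence preserves $K$-step opacity for all $K$ at once. The coarsest relation with this property cannot be decided.

**Theorem 5.** It is undecidable whether $G\preceq_K H$ holds for all $K\in\mathbb N$, even when $\Gamma_u=\emptyset$. The same holds for $\preceq_K^\lor$, for $\preceq_K^\land$, and for the three equivalences.

*Proof.* An automaton over $\Delta$ with nonnegative integer weights defines a function $F\colon\Delta^*\to\mathbb N\cup\{\infty\}$, the least weight of an accepting path. Equality of two such functions is undecidable [24], and hence so is pointwise inequality.

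Build a component $G_F$ with observable interface $\Delta\cup\{\mathit{start},\mathit{end}\}$ and local events $a,m$. It has two initial states $x_0,x_1$ without incoming transitions, and only $x_1$ has flag $1$. Its branches are as follows.

- From both initial states, it generates the prefixes of $\mathit{start}\,(\Delta\cup\{a\})^*$.
- From $x_0$, it generates the prefixes of $m\,\mathit{start}\,\Delta^*\mathit{end}$.
- From $x_1$, it executes $\mathit{start}$, simulates the weighted automaton while emitting $a^c$ for each weight $c$, and executes $\mathit{end}$ on acceptance.

The initial states have no other transitions. We show that each of the three preorders holds from $G_F$ to $G_{F'}$ for all finite $K$ exactly when $F'\le F$.

Assume $F'\le F$, and apply Theorem 1. An observation that contains $m$ or lacks $\mathit{end}$ has the same knowledge set in both components. Any other nonempty knowledge set $W_{G_F}(\gamma)$ is a singleton $\{w\}$. Its interface events spell $\mathit{start}\,v\,\mathit{end}$, and $\gamma$ contains at least $F(v)$ occurrences of $a$.

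If the probe precedes $\mathit{start}$, it is $\mathbf 1$, and we produce $w$ in $G_{F'}$ by a path of weight $F'(v)$. Otherwise it is $\mathbf 0$, and we use the branch beginning with $m$. In either case the knowledge set is $\{w\}$ and the delay does not increase. So $G_F\preceq_K G_{F'}$ for every $K$, which implies the other two preorders.

Now assume $F'(v)>F(v)$, and put $K=|v|+F(v)+2$. Let $T$ be a plain context generating the prefixes of $\mathit{start}\,v\,\mathit{end}$. In $G_F\parallel T$, an observation of length $K$ reveals that the initial state was $x_1$. In $G_{F'}\parallel T$, no run from $x_1$ executes $\mathit{end}$ within $K$ observations, so all these observations can also be produced from $x_0$. Hence $G_{F'}\parallel T$ is $K$-step opaque and $G_F\parallel T$ is not. ∎

## 7 Conclusion

For general joint secrets and each fixed $K$, we characterized the coarsest abstraction that preserves $K$-step opacity in every modular system, including systems with shared unobservable events. One tick event represents all local observations of the surrounding system. It also synchronizes the observations of the components being compared, which makes the preorder and the equivalence decidable. Both are 2EXPSPACE-complete. Decidability is lost if only two-valued contexts are used and an unobservable event is shared, or if all finite delays must be preserved together.

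The decision procedure has not been implemented, and its worst-case cost is high. Theorem 1 can also be used directly to justify reduction rules, as in Example 1. Natural next questions are which such rules can be applied in polynomial time, and what the coarsest abstraction is when opacity is enforced by supervisors or edit functions.

## Appendix

The following lemma uses the standard technique of nested counters [25]. The analogous problem with one quantifier fewer is EXPSPACE-complete [26].

**Lemma 3.** Deciding (4) for a given nondeterministic automaton $A$ is 2EXPSPACE-hard.

*Proof.* We use the following corridor tiling problem. The input consists of tiles with horizontal and vertical compatibility relations, a first tile, a last tile, and a number $n$ in unary. The question is whether some rectangle of width $2^{2^n}$ has a compatible tiling that begins with the first tile and ends with the last. The standard simulation of space-bounded Turing machines by tilings [27] makes this problem 2EXPSPACE-complete.

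An *entry* consists of $n$ address bits followed by a value bit, with different letters for the two kinds of bits. A *cell* consists of a tile followed by entries with addresses $0,\dots,2^n-1$, in this order. Its value bits, least significant first, spell its *number*. A *row* is a nonempty sequence of cells followed by a separator. A string $x$ is *well formed* if it is a nonempty sequence of rows such that:

- each row begins with a cell numbered $0$;
- a cell is last in its row exactly when all its value bits are $1$;
- the horizontal constraints hold, and the first and last tiles are the prescribed ones.

Well-formedness is checked by $n+1$ deterministic automata of polynomial size. One checks everything except the succession of addresses, including that each cell begins with address $0$ and ends at its first address $2^n-1$. The $j$-th of the others checks that bit $j$ is updated correctly between consecutive addresses in a cell.

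A well-formed string has two types of *challenges*.

1. A challenge is an entry of a cell that is not last in its row. A *response* consists of this entry and an entry of the next cell with the same address. Their values must differ exactly when all earlier entries of the challenged cell have value $1$.
2. A challenge is a pair of cells in consecutive rows whose tiles are vertically incompatible. A *response* consists of one entry in each cell, with equal addresses and different values.

All challenges of the first type have responses exactly when the cells of each row are numbered $0,\dots,2^{2^n}-1$ consecutively. In that case, all challenges of the second type have responses exactly when the vertical constraints hold. So a tiling exists if and only if some well-formed $x$ has a response to every challenge.

Let $\Sigma_2=\Sigma_3=\{0,1\}$. A string $y$ encodes a challenge by marking the first letter of its entry or of its two cells. A string $z$ encodes a response by marking the first letters of its two entries.

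For well-formed $x$, a deterministic automaton of polynomial size checks whether $y$ encodes a challenge. Another checks all conditions on $z$ except equality of addresses, and $n$ more each compare one address bit. By a product construction, make each of these last $n+1$ automata also accept when $y$ does not encode a challenge.

Let $A$ be the union of the complements of these $n+1$ automata and of the $n+1$ automata for well-formedness. It has polynomial size. It rejects $(x,y,z)$ exactly when $x$ is well formed and either $y$ is not a challenge or $z$ is a response to it. Therefore (4) fails if and only if a tiling exists. The lemma follows because 2EXPSPACE is closed under complement. ∎
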